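# A Square-Root Law for the Smoothed Complexity of the Lasso Path

Claude

*Autonomous unpublished manuscript*

## Abstract

The regularization path of the Lasso is piecewise linear, with exponentially many segments in the worst case and few in practice. We ask how many segments can remain after each entry of an $n\times p$ design, with columns of norm at most one, receives Gaussian noise of standard deviation $\sigma\le n^{-1/2}$. Earlier work showed that the number is polynomial. With $d=\min\{n,p\}$, we prove that its expectation is $\tilde O(\sqrt d/\sigma)$ whenever $n/p$ is bounded away from one. A lower bound shows that the exponents of $d$ and $\sigma$ are simultaneously optimal. The same bounds hold for designs of every shape if the penalty stays above the noise level. The proof adapts a technique from differentially private optimization, in which constraints are tightened by truncated Laplace noise.

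## 1 Introduction

The Lasso is a basic tool for sparse regression. Its penalty must be tuned, and path-following algorithms do this by computing the solution for all penalties at once [Osborne et al., 2000, Efron et al., 2004]. This paper concerns the number of steps they need.

Given a design $X\in\mathbb R^{n\times p}$ and a response $y\in\mathbb R^n$, the Lasso estimate $\beta(\lambda)$ minimizes $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$. The map $\lambda\mapsto\beta(\lambda)$ is piecewise linear, and a path-following algorithm takes one step per segment. In experiments the number of segments is roughly linear in the dimension [Rosset and Zhu, 2007]. In the worst case it is $(3^p+1)/2$ [Mairal and Yu, 2012].

Li and Singer [2018] proposed to explain this gap by smoothed analysis. They add noise of variance $\sigma_0^2/n$, with $\sigma_0\le1$, to each entry of a matrix of spectral norm at most one. For $n\ge p$, they prove that with probability $1-\delta$ the path has $O(n^{1.1}(p/(\delta\sigma_0))^6)$ segments.

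To see what this leaves open, take twice as many observations as features, each measured with one percent error. The guarantee grows like $p^{7.1}$. One can do better by bounding how often each variable enters or leaves the model and adding up the results, but this still gives $p^{3/2}$, up to logarithms (Section 4). Neither bound accounts for a linear number of steps. We therefore ask:

*What is the true smoothed complexity of the Lasso path?*

### 1.1 Results overview

Let $X=\bar X+\sigma G$, where the columns of $\bar X$ have norm at most one, $G$ has independent standard Gaussian entries, and $0<\sigma\le n^{-1/2}$. This contains the model of Li and Singer, with $\sigma=\sigma_0/\sqrt n$. Write
$$d=\min\{n,p\},\qquad \kappa=\frac{\max\{n,p\}}{|n-p|+1}.$$
The parameter $\kappa$ is bounded when $n/p$ is bounded away from one.

**Theorem 1.1 (Simplified upper bound).** *For every $\bar X$ and $y$, the expected number of segments is $\tilde O(\sqrt{\kappa d}/\sigma)$. On the range $\lambda\ge\sigma\|y\|$, it is $\tilde O(\sqrt d/\sigma)$.*

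**Theorem 1.2 (Simplified lower bound).** *Fix $\gamma>0$ and let $R=1/(\sigma\sqrt d)$. Under mild conditions on the parameters, there are $\bar X$ and $y$ for which the expected number of segments with $\lambda\ge\sigma\|y\|$ is $\Omega_\gamma(R^{-\gamma}\sqrt d/\sigma)$.*

Theorems 4.1 and 4.7 give the complete statements. The bounds agree up to logarithms and the factor $R^\gamma$, with one exception: for the entire path of a nearly square design, a gap of $\sqrt\kappa$ remains.

**Approach.** Muñoz Medina, Syed, Vassilvitskii, and Vitercik [2021] solve linearly constrained problems privately by lowering each right-hand side by a shifted, truncated Laplace variable. The solution stays feasible. It is private because the noise density is at most a multiple of either tail probability, plus a small constant.

We apply this to the dual of the Lasso, where a segment ends when a constraint starts or stops being tight. The density inequality bounds the rate of such events by the probability that a fresh copy of the constraint would be violated. We then show that the constraints likely to be violated resemble, in their second moments, the constraints that are tight. The dual solution moves orthogonally to the tight constraints, so it approaches the others slowly. This saves a factor of $\sqrt d$. Gaussian noise in the design satisfies a similar density inequality, which gives Theorem 1.1.

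**Unperturbed designs.** The tightening can also be used as an algorithm. It gives a short exact path that is dual feasible and nearly optimal for the original problem with probability one (Theorem 3.2). On our hard instances, no choice of right-hand sides in the same range does substantially better (Theorem 4.7).

### 1.2 Additional related research

**Regularization paths.** Gärtner et al. [2012] give exponentially long paths for support vector machines, and Mairal and Yu [2012] give short approximate Lasso paths. Li and Singer [2018] already use the independence between a set of columns and the solution computed without them. Sharma [2026, Theorem 5.9] bounds the expected smoothed path length by conditioning on columns and applying a Gaussian zero-crossing identity with small-ball estimates. Section 4 starts from the same conditioning. Estimates made one column at a time carry a factor of $p$, and our improvement comes from treating the columns jointly. We know of no published matching lower bound.

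**Random right-hand sides.** Kelner and Spielman [2006] and Bach et al. [2025] perturb right-hand sides to shorten simplex paths. For the Lasso, this amounts to randomizing the penalty weights, which Meinshausen and Bühlmann [2010] proposed for variable selection. Geng et al. [2020] analyze the truncated Laplace mechanism in one dimension.

**Borrowed tools.** Lemma 3.1 combines a sampling argument in the style of Clarkson and Shor [1989] with the perceptron cover of Zhang [2002]. Lemma 4.3 uses the random-direction method of Sankar et al. [2006]. The lower bound composes sawtooth functions, as in Telgarsky [2016].

## 2 Lasso path definition

Let $x_1,\dots,x_p$ be the columns of $X$, and let $y\ne0$. We allow weights $b_j>0$, so the penalty is $\lambda\sum_jb_j|\beta_j|$. Put $t=1/\lambda$, $\alpha=t\beta$, and $\theta=ty-X\alpha$. The optimality conditions are
$$|x_j^\top\theta|\le b_j\ \text{ for all } j,\qquad x_j^\top\theta=b_j\operatorname{sign}(\alpha_j)\ \text{ if }\alpha_j\neq0.\tag{1}$$
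Thus $\theta(t)$ is the Euclidean projection of $ty$ onto the polyhedron $\{\theta:|x_j^\top\theta|\le b_j\ \forall j\}$. It is continuous and has finitely many affine pieces. In the upper bounds we rescale so that $\|y\|=1$. Then $0<\|\theta(t)\|\le t$ and $\|\theta'(t)\|\le1$.

Let $S(t)=\{j:|x_j^\top\theta(t)|=b_j\}$ be the set of *tight* constraints. For $U\subseteq[p]$, let $\theta_{-U}$ be the path with the columns in $U$ deleted. A *change* is a pair $(j,t)$ where $t>0$ is a boundary point of $\{t:\alpha_j(t)\neq0\}$.

We consider two models. In both, $\|\bar x_j\|\le1$ and the pairs $(x_j,b_j)$ are independent.

- In the *tightening model*, $x_j=\bar x_j$ and $b_j$ has a density.
- In the *Gaussian model*, $b_j=1$ and $x_j=\bar x_j+\sigma g_j$, with $g_j\sim N(0,I_n)$.

**Lemma 2.1.** *In both models:*

1. *Almost surely, the tight columns are linearly independent for all $t$. Hence $|S(t)|\le d$, and $\alpha(t)$ is unique and continuous.*
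2. *Almost surely, the number of segments is one more than the number of changes, and every change $(j,t)$ satisfies $|x_j^\top\theta_{-j}(t)|=b_j$.*
3. *For fixed $t$, almost surely $\theta$ is affine near $t$, $x_j^\top\theta'=0$ for $j\in S(t)$, and $w:=\theta-t\theta'$ is the projection of $\theta$ onto the span of the tight columns. In particular, $\|t\theta'\|,\|w\|\le\|\theta\|$.*

The proof is in Appendix A. For a deterministic vector $\theta$, define
$$q_j(\theta)=\Pr\big[|x_j^\top\theta|>b_j\big].$$
Fix $t$. For a function $H$ of two vectors, we write $\mathbb E_{-j}[H]$ for $\mathbb E[H(\theta_{-j}(t),\theta'_{-j}(t))]$, and $\mathbb E[H]$ for $\mathbb E[H(\theta(t),\theta'(t))]$.

**Lemma 2.2.** *If $H\ge0$, then $\mathbb E_{-j}[(1-q_j)H]\le\mathbb E[H]$.*

*Proof.* Given the other constraints, $\theta_{-j}(t)$ satisfies constraint $j$ strictly with probability $1-q_j(\theta_{-j}(t))$. In that case the two paths coincide near $t$. ∎

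The letter $C$ denotes an absolute constant that may change from line to line.

## 3 Randomly tightened constraints

Our main tool compares the constraints that might have been violated with those that are tight.

**Lemma 3.1.** *In either model, fix $t$ and $\ell\ge\ln(8p)$. Write $q_j=q_j(\theta(t))$ and $S=S(t)$. With probability at least $1-e^{-\ell}$, we have $\sum_jq_j\le3\ell d$ and, for all $v\in\mathbb R^n$,*
$$\sum_{j=1}^pq_j\,(\bar x_j^\top v)^2\le135\,\ell^2\|v\|^2+48\,\ell\sum_{j\in S}(\bar x_j^\top v)^2.$$

*Proof.* **A fixed set of constraints.** Fix $U\subseteq[p]$. If $U\cap S=\emptyset$, then $\theta(t)=\theta_{-U}(t)$, and this point satisfies every constraint in $U$. Given the constraints outside $U$, it does so with probability $\prod_{j\in U}(1-q_j(\theta_{-U}(t)))$. Therefore
$$\Pr\Big[U\cap S=\emptyset\text{ and }\sum_{j\in U}q_j\ge a\Big]\le e^{-a}.$$
Now fix $B\subseteq[p]$. For each $W\subseteq B$, apply this with $U=B\setminus W$ and $a=a_0+|W|\ln(2p)$. The failure probabilities sum to at most $e^{-a_0}(1+\frac1{2p})^p\le2e^{-a_0}$. Taking $W=B\cap S$ and using $1+\ln(2p)\le\ell$, we get, with probability at least $1-2e^{-a_0}$,
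$$\sum_{j\in B}q_j\le a_0+\ell\,|B\cap S|.\tag{2}$$

**A cover.** Let $\gamma_i=2^{-i}$ for $0\le i\le I:=\lceil\log_4d\rceil$. Let $V_i$ be the set of sums of at most $4^i$ vectors of the form $\pm\gamma_i\bar x_j$. Then $|V_i|\le e^{\ell4^i}$.

Every unit vector $v$ has some $v'\in V_i$ with $\max_j|\bar x_j^\top(v-v')|\le\gamma_i$. To find it, start from $v'=0$. While some $j$ violates the bound, add $\gamma_i\operatorname{sign}(\bar x_j^\top(v-v'))\,\bar x_j$ to $v'$. Each step lowers $\|v-v'\|^2$ by more than $\gamma_i^2$, so there are at most $4^i$ steps.

Apply (2) to $B=[p]$ with $a_0=2\ell$. For each $i$ and $v'\in V_i$, apply it also to $B=\{j:|\bar x_j^\top v'|>2\gamma_i\}$ with $a_0=3\ell4^i$. The total failure probability is at most $2e^{-2\ell}+2\sum_ie^{-2\ell4^i}\le e^{-\ell}$. The first application gives $\sum_jq_j\le3\ell d$.

For a unit vector $v$, put $u_j=|\bar x_j^\top v|$. The set $B$ belonging to its approximation $v'$ lies between $\{j:u_j>3\gamma_i\}$ and $\{j:u_j>\gamma_i\}$. Hence
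$$\sum_{j:\,u_j>3\gamma_i}q_j\le3\ell\gamma_i^{-2}+\ell\,|\{j\in S:u_j>\gamma_i\}|.$$

**Summing over scales.** For $u\in[0,1]$,
$$u^2\le\frac9d+\sum_{i=0}^I36\gamma_i^2\,\mathbf 1\{u>3\gamma_i\},\qquad \sum_{i=0}^I\gamma_i^2\,\mathbf 1\{u>\gamma_i\}\le\frac43u^2.$$
It follows that $\sum_jq_ju_j^2\le27\ell+108\ell(I+1)+48\ell\sum_{j\in S}u_j^2$. Finally, $I+1\le\ell$. ∎

We now use the perturbation of Muñoz Medina et al. [2021]. Fix $s\in(0,1/4]$ and $\epsilon=\ln(p+1)/s$. Set $b_j=1-s+\eta_j$, where the $\eta_j$ are independent, with density proportional to $e^{-\epsilon|\eta|}$ on $[-s,s]$.

**Theorem 3.2.** *Let $X$ have columns of norm at most one. With probability one, for every $\lambda$, the weighted solution is dual feasible for the unweighted Lasso, and its unweighted objective is at most $(1-2s)^{-1}$ times the optimum. The expected number of changes with $\lambda\ge\lambda_0$ is at most*
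$$43\,\frac{\sqrt d\,\|y\|}{s\lambda_0}\ln^{5/2}(8p).$$

*Proof.* Since $1-2s\le b_j\le1$, the dual constraints only get tighter, and the weighted objective lies between $1-2s$ and $1$ times the unweighted one. This proves the first claim.

Let $f$ and $F$ be the density and distribution function of $b_j$. Integrating the density shows that on its support,
$$f=\epsilon\min\{F,1-F\}+\frac{\epsilon}{2(e^{\epsilon s}-1)}\le2\epsilon F(1-F)+\frac{\epsilon}{2p}.\tag{3}$$
This is the infinitesimal form of the mechanism's privacy guarantee.

Let $T=\|y\|/\lambda_0$ and rescale so that $\|y\|=1$. The function $|x_j^\top\theta_{-j}(t)|$ is piecewise affine and independent of $b_j$. By a change of variables on each piece, the expected number of times $t\le T$ at which it equals $b_j$ is
$$\int_0^T\mathbb E_{-j}\big[f(|x_j^\top\theta|)\,|x_j^\top\theta'|\big]\,dt.$$
Here $F(|x_j^\top\theta|)=q_j(\theta)$. By (3) and Lemmas 2.1 and 2.2, the expected number of changes is at most
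$$\int_0^T\Big(2\epsilon\,\mathbb E\Big[\sum_jq_j|x_j^\top\theta'|\Big]+\frac\epsilon2\Big)dt.$$
Apply Lemma 3.1 with $\ell=\ln(8p)$ and $v=\theta'$. The sum over $S$ vanishes, so Cauchy–Schwarz gives $\sum_jq_j|x_j^\top\theta'|\le21\ell^{3/2}\sqrt d$. The failure event adds at most $pe^{-\ell}=1/8$ to the expectation. Since $\epsilon\le\ell/s$, the bound follows. ∎

## 4 Gaussian perturbations

We turn to the Gaussian model with $\sigma\le n^{-1/2}$. Let $\Lambda=2p/\sigma$.

**Theorem 4.1.** *The expected number of segments of the Lasso path is at most*
$$C\,\frac{\sqrt{\kappa d}}{\sigma}\,\ln^{5/2}(2p)\,\ln\Lambda.$$
*For the segments with $\lambda\ge\sigma\|y\|$, the same bound holds with $\kappa$ replaced by $1$.*

We use Rice's formula [Azaïs and Wschebor, 2009, Theorem 3.2]. If $Y$ is a Gaussian process with $C^1$ paths and each $Y(t)$ has a density $f_t$, then the expected number of solutions of $Y(t)=a$ in an interval is $\int\mathbb E[\,|Y'(t)|\mid Y(t)=a]\,f_t(a)\,dt$.

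Let $\varphi$ be the standard normal density. For fixed $t$, define the following functions of a deterministic pair $(\theta,\theta')$:
$$m=\sigma\|\theta\|,\qquad z_j^\pm=\frac{\pm1-\bar x_j^\top\theta}{m},\qquad \pi_j=\sum_\pm(1+|z_j^\pm|)\,\varphi(z_j^\pm)\le2,$$
$$\rho_j=\sum_\pm\frac{\varphi(z_j^\pm)}m\,\mathbb E\big[\,|t\,x_j^\top\theta'|\ \big|\ x_j^\top\theta=\pm1\big].$$
Condition on all columns except $x_j$, and apply Rice's formula on each affine piece of $\theta_{-j}$. By Lemma 2.1, for any interval $\mathcal I$,
$$\mathbb E[\text{number of changes with }t\in\mathcal I]\le\int_{\mathcal I}\sum_j\mathbb E_{-j}[\rho_j]\,\frac{dt}t.\tag{4}$$

The condition $x_j^\top\theta=\pm1$ sets the component of $g_j$ along $\theta$ to $z_j^\pm$ and leaves the other components Gaussian. So for a fixed $v$, the conditional mean of $|x_j^\top v|$ is at most $|\bar x_j^\top v|+\sigma(1+|z_j^\pm|)\|v\|$. Under the same condition, $t\,x_j^\top\theta'=\pm1-x_j^\top w$. Hence, for both $(v,o)=(t\theta',0)$ and $(v,o)=(w,1)$,
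$$\rho_j\le\pi_j\,\frac{o+|\bar x_j^\top v|+\sigma\|v\|}{m}.\tag{5}$$
The first choice gives $\rho_j\le4/\sigma$. With Lemma 4.4 below, this yields the column-by-column bound $O((p/\sigma)\ln\Lambda)$. To improve on it, we need an analogue of (3).

**Lemma 4.2.** *For $\ell\ge1$, we have $\pi_j\le C\ell(1+m)\,q_j(1-q_j)+Ce^{-\ell}$.*

*Proof.* The number $1-q_j$ is the standard normal measure of $[z_j^-,z_j^+]$, an interval of length $2/m$. Let $z$ be an endpoint and $Z=2\sqrt\ell$. If $|z|>Z$, then $(1+|z|)\varphi(z)\le Ce^{-\ell}$. Otherwise $\varphi\ge e^{-3/2}\varphi(z)$ within distance $1/Z$ of $z$. Integrating on each side of $z$ gives
$$2q_j(1-q_j)\ge\min\{q_j,1-q_j\}\ge e^{-3/2}\varphi(z)\min\{1/Z,\,2/m\}.$$
Thus $(1+|z|)\varphi(z)\le9(1+Z)(Z+m)\,q_j(1-q_j)$. ∎

Let $D=\sqrt p/\mathrm{sv}_{\min}(X)$, where $\mathrm{sv}_{\min}(X)$ is the smallest of the $d$ singular values. Since $\|X^\top\theta\|\le\sqrt p$, the projection of $\theta$ onto the column span has norm at most $D$. In particular, $\|w\|\le D$. The next two lemmas are proved in Appendix B.

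**Lemma 4.3.** *If $|n-p|\ge3$, then $\mathbb E[(\sigma D)^2]\le44\kappa^2$.*

**Lemma 4.4.** *The expected number of changes with $t\notin[1/(2p),\Lambda^C]$ is at most $C$.*

*Proof of Theorem 4.1.* Let $\ell=2\ln(8p)$. Let $\kappa_t=1$ for $t\le1/\sigma$, and $\kappa_t=\kappa$ otherwise. By (4) and Lemma 4.4, it suffices to prove that for each $t$,
$$\sum_j\mathbb E_{-j}[\rho_j]\le C\ell^{5/2}\sqrt{\kappa_td}/\sigma.\tag{6}$$
If $|n-p|\le2$ and $t>1/\sigma$, then $p\le3d$ and $\kappa\ge d/3$, so (6) follows from $\rho_j\le4/\sigma$. We exclude this case from now on.

In (5), choose $(v,o)=(t\theta',0)$ if $m\le1$, and $(v,o)=(w,1)$ if $m>1$. Call the resulting fraction $\omega_j$, so that $\rho_j\le\pi_j\omega_j$ and $\omega_j\le3/\sigma$. By Cauchy–Schwarz, the left side of (6) is at most $\sqrt{\Sigma_1\Sigma_2}$, where
$$\Sigma_1=\sum_j\mathbb E_{-j}[\pi_j],\qquad\Sigma_2=\sum_j\mathbb E_{-j}[\pi_j\omega_j^2].$$
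Lemmas 4.2 and 2.2 move both sums to the full path:
$$\Sigma_1\le C\ell\,\mathbb E\Big[(1+m)\sum_jq_j\Big]+C,\qquad\Sigma_2\le C\ell\,\mathbb E\Big[(1+m)\sum_jq_j\omega_j^2\Big]+\frac C{\sigma^2}.$$

Let $\mathcal G$ be the event that the conclusion of Lemma 3.1 holds and every $d$ columns of $G$ form a matrix of norm at most $4\sqrt{n\ell}$. An $n\times d$ Gaussian matrix has norm above $\sqrt n+\sqrt d+u$ with probability at most $e^{-u^2/2}$ [Davidson and Szarek, 2001]. Taking $u=2\sqrt{d\ell}$ and a union bound gives $\Pr[\mathcal G^c]\le2e^{-\ell}\le p^{-2}$.

**Bounding $\Sigma_1$.** If $p\le3d$, then $\Sigma_1\le6d$. Otherwise $p>3n$, so $\kappa\le3/2$, the columns span $\mathbb R^n$, and $m\le\sigma D$. We have $\sum_jq_j\le3\ell d+p\mathbf 1_{\mathcal G^c}$. Lemma 4.3 and Cauchy–Schwarz give $\Sigma_1\le C\ell^2d$.

**Bounding $\Sigma_2$.** For $j\in S$, Lemma 2.1 gives $|x_j^\top v|=o$. Since $\bar x_j=x_j-\sigma g_j$ and $\sigma^2n\le1$, on $\mathcal G$ we have
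$$\sum_{j\in S}(\bar x_j^\top v)^2\le2od+32\ell\|v\|^2.$$
Using Lemma 3.1 and $\sigma^2d\le1$ on $\mathcal G$, and $q_j\le1$ off $\mathcal G$,
$$\sum_jq_j\omega_j^2\le C\big(\ell^2+p\mathbf 1_{\mathcal G^c}\big)\frac{od+\|v\|^2}{m^2}.$$
If $m\le1$, then $(1+m)(od+\|v\|^2)/m^2\le2/\sigma^2$. The case $m>1$ requires $t>1/\sigma$, and there the same expression is at most
$$2d+\frac{2\|w\|^2}m\le\frac2{\sigma^2}(1+\sigma D).$$
Lemma 4.3 and Cauchy–Schwarz now give $\Sigma_2\le C\ell^3\kappa_t/\sigma^2$. This proves (6). ∎

We instantiate the theorem with $\sigma=\sigma_0/\sqrt n$, the normalization of Li and Singer.

**Example 4.5 (More features than observations).** If $p\ge2n$, the expected number of segments is $\tilde O(n/\sigma_0)$. The number of features enters only through logarithms.

**Example 4.6 (More observations than features).** If $n\ge2p$, the expected number is $\tilde O(\sqrt{np}/\sigma_0)$. For the example in the introduction, this is $\tilde O(p)$.

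Our second main result shows that Theorems 3.2 and 4.1 are nearly tight. In particular, the growth with $n$ in Example 4.6 is real.

**Theorem 4.7.** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following hold.*

1. *Let $\sigma\le c/\sqrt n$, and suppose that $R=1/(\sigma\sqrt d)$ satisfies $\sqrt{\ln(2p)}/c\le R\le e^{cd}$. There are $\bar X\in\mathbb R^{n\times p}$ of spectral norm at most one and $y\in\mathbb R^n$ such that, with probability at least $1/2$, the number of segments with $\lambda\ge\sigma\|y\|$ is at least*
$$c\,d\,R^{1-\gamma}=c\,R^{-\gamma}\sqrt d/\sigma.$$
2. *Let $e^{-cd}\le s\le c$. There are $X\in\mathbb R^{d\times d}$ of spectral norm at most one, $y$, and $\lambda_0$ with $\|y\|/\lambda_0\le\sqrt d/c$, such that every $b\in[1-2s,1]^d$ gives at least $c\,d\,s^{-(1-\gamma)}$ changes with $\lambda\ge\lambda_0$.*

Some upper limit on $R$ is necessary, since no path has more than $3^p$ segments. The full proof is in Appendix B.

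*Proof sketch.* We build a quadratic gadget of constant size whose output oscillates $k$ times while its input sweeps an interval once. The amplitude shrinks by a factor of only $8k$. Chaining $L$ gadgets gives about $k^L$ oscillations of amplitude about $(8k)^{-L}$. For large $k$, the number of oscillations is almost the reciprocal of their amplitude.

The chain can be written as a Lasso problem whose condition number does not depend on $L$. We take a direct sum of about $d/L$ copies. Noise shifts the Gram matrix by $n\sigma^2I$ on average, and we subtract this shift in advance. The remaining error has norm $O(1/R)$, so most oscillations of amplitude well above $1/R$ survive.

## 5 Conclusions

Away from square designs, the smoothed complexity of the Lasso path is $\sqrt d/\sigma$, up to logarithms and an arbitrarily small power of $1/(\sigma\sqrt d)$. The upper bound rests on the density inequality behind the truncated Laplace mechanism, which lets us analyze all constraints along one path. It remains open whether the factor $\sqrt\kappa$ is needed for nearly square designs at penalties below $\sigma\|y\|$.

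## A Omitted proofs from Section 2 about the path

*Proof of Lemma 2.1.* **Part 1.** In the tightening model, a dependence $\sum_jc_jx_j=0$ among tight columns forces $\sum_j\pm c_jb_j=0$ for some signs. There are finitely many minimal dependences up to scaling, and each such equation has probability zero.

In the Gaussian model, any $d$ columns are almost surely independent. Moreover, $n$ tight columns and their signs determine a nonzero $\theta$, at which any further column is tight with probability zero.

Since $\alpha$ is supported on $S(t)$ and $X\alpha=ty-\theta$, it is unique. It is continuous because $S(t')\subseteq S(t)$ for $t'$ near $t$.

**Part 2.** At a change $(j,t)$ we have $\alpha_j(t)=0$, so $\theta(t)=\theta_{-j}(t)$. Constraint $j$ is tight by continuity.

On an interval without changes, the support and signs are constant, so (1) makes $\beta$ affine in $\lambda$. At a change, $\beta_j$ vanishes but is not identically zero nearby. It cannot take both signs nearby, because $x_j^\top\theta$ is continuous. So $\beta$ is not affine there.

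It remains to rule out simultaneous changes $(i,t)$ and $(j,t)$. Both constraints would then be tight at $\theta_{-\{i,j\}}(t)$. Condition on this piecewise affine path. Almost surely, constraint $i$ is tight on it at finitely many times, and the independent constraint $j$ is tight at none of them.

**Part 3.** For fixed $t$, almost surely $|x_j^\top\theta_{-j}(t)|\ne b_j$ for all $j$. Then every tight $j$ has $\alpha_j\neq0$, so $S$ and the signs are constant near $t$. Solving (1) gives $\theta(t')=t'P^\perp y+w$ for $t'$ near $t$. Here $P^\perp$ projects onto the orthogonal complement of the tight columns, and $w$ is a fixed vector in their span. ∎

## B Omitted proofs from Section 4 about Gaussian perturbations

### B.1 Proof of Lemma 4.3

Let $N=\max\{n,p\}$ and $k=N-d+1\ge4$, so that $\kappa=N/k$. Let $Y$ be whichever of $X$ and $X^\top$ has shape $N\times d$, and let $H=(Y^\top Y)^{-1}$.

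For a fixed unit vector $v$, the number $1/(v^\top Hv)$ is the squared distance from $Yv$ to $Y(v^\perp)$. The vector $Yv$ is independent of that subspace, so the squared distance stochastically dominates $\sigma^2\chi_k^2$. With $r=\lfloor k/4\rfloor\ge k/8$,
$$\mathbb E[(v^\top Hv)^r]\le\frac{\sigma^{-2r}}{(k-2)(k-4)\cdots(k-2r)}\le\Big(\frac2{\sigma^2k}\Big)^r.$$
For fixed $H$ and $v$ uniform on the sphere,
$$\mathbb E_v[(v^\top Hv)^r]\ge\|H\|^r\,\frac{1\cdot3\cdots(2r-1)}{d(d+2)\cdots(d+2r-2)}\ge\|H\|^r\Big(\frac r{eN}\Big)^r.$$
By Jensen's inequality, $\mathbb E\|H\|\le16eN/(\sigma^2k^2)$. Since $D^2=p\|H\|$, the lemma follows. ∎

### B.2 Proof of Lemma 4.4

**Small $t$.** For $t\le1/2$ we have $|z_j^\pm|\ge1/(2m)$, so $\pi_j/m\le C$. Then (5) gives $\rho_j\le Ct$. By (4), the range $t\le1/(2p)$ contributes at most $C$.

**Large $t$.** Fix $j$, and let $X'$ be $X$ without column $j$. By (5), $\rho_j\le4\Psi/\sigma$, where
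$$\Psi=\frac{\min\{\|t\theta'\|,\,1+\|w\|\}}{\|\theta\|}\le1$$
is evaluated on the path of $X'$. We will show that for $T\ge1$,
$$\mathbb E\int_T^{2T}\Psi\,\frac{dt}t\le\Lambda^CT^{-1/4}.\tag{7}$$
Summing over $j$ and over $T=2^i\Lambda^{C'}$, for a large constant $C'$, then proves the lemma. Note that $n\le\Lambda^2$. If $p=1$, then $\Psi\le1/t$ and (7) is immediate, so assume $p\ge2$.

A $k\times k$ matrix $Y$ with independent Gaussian entries of variance $\sigma^2$ and arbitrary means satisfies
$$\Pr[\|Y^{-1}\|>u]\le k^{3/2}/(\sigma u).\tag{8}$$
Indeed, on this event some column is within distance $\sqrt k/u$ of the span of the others.

*Case $p-1<n$.* Rotate so that $y=e_1$. Let $r^\top$ be the first row of $X'$, and let $Y$ consist of the next $p-1$ rows. By (8) and Markov's inequality, both $\sqrt p\,\|Y^{-1}\|$ and $\|r\|$ are at most $T^{1/4}$, except with probability $\Lambda^CT^{-1/4}$.

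On this event, $\|w\|\le\sqrt p\,\|Y^{-1}\|\le T^{1/4}$. The vector $v=(1,-Y^{-\top}r,0)$ is orthogonal to the columns of $X'$, so $v^\top\theta=t$. Hence $\|\theta\|\ge t/(1+T^{1/2})$. For $t\ge T$ this gives $\Psi\le4T^{-1/4}$, which proves (7).

*Case $p-1\ge n$.* Let $\Pi$ be the projection onto the dual polytope of $X'$. This polytope lies in the ball of radius $D'=\sqrt p/\mathrm{sv}_{\min}(X')$. For $y'\ne0$, define
$$\mathcal J(X',y')=\int\mathbf 1\{T\le t\|y'\|\le2T\}\ \mathbf 1\Big\{\frac d{dt}\Pi(ty')\neq0\Big\}\frac{dt}t\ \le1.$$
The integral in (7) is at most $\mathcal J(X',y)$. The value of $\mathcal J$ is unchanged by scaling $y'$ or by rotating $X'$ and $y'$ together.

Let $y'=y+u$, where $u$ is uniform on $[-a,a]^n$ and $a=1/(2\sqrt{nT})$. For each $u$ there is a rotation $O$ that takes $y'$ to a positive multiple of $y$ and satisfies $\|O-I\|\le2\|u\|\le T^{-1/2}$. The laws of $OX'$ and $X'$ are Gaussian with the same covariance, and their means differ by at most $\sqrt{p/T}$ in Frobenius norm. Their total variation distance is therefore at most $\sqrt{p/T}/\sigma$, so
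$$\mathbb E\,\mathcal J(X',y)\le\mathbb E\,\mathcal J(X',y')+\sqrt{p/T}/\sigma.$$

Now fix $X'$ and $t$. The map $\Pi$ is piecewise affine, and almost everywhere its Jacobian is an orthogonal projector. A nonzero Jacobian thus has trace at least one. Integrating the $i$th diagonal entry over $u_i$ gives
$$\Pr_u\Big[\frac d{dt}\Pi(ty')\ne0\Big]\le\sum_{i=1}^n\mathbb E_u[(\partial_i\Pi_i)(ty')]\le\frac{nD'}{at}.$$
Only $t\ge T/2$ contributes to $\mathcal J$, so $\mathbb E_u\,\mathcal J(X',y')\le4n^{3/2}D'T^{-1/2}$. Applying (8) to $n$ columns of $X'$ shows that $D'\le T^{1/4}$, except with probability $\Lambda^CT^{-1/4}$. Since $\mathcal J\le1$, this proves (7). ∎

### B.3 Proof of Theorem 4.7

Fix an integer $k\ge4$ with $k/2\ge(16k)^{1-\gamma}$. In this subsection, constants may depend on $k$, and $y$ is not normalized.

**The gadget.** Let $h=1/(2k)$ and $M=100/h^2$. For $0\le i\le k$, let
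$$u_i=-1+2i/k,\qquad a_i=(u_i,(-1)^ih),\qquad f_i=\|a_i\|^2/2.$$
Let $A$ be the $2\times(k+1)$ matrix with columns $a_i$, and define
$$\Phi(\xi)=f^\top\xi+\frac M2(\mathbf 1^\top\xi-1)^2+\frac1{2M}\|\xi\|^2.$$
For $z\in\mathbb R^2$, let $\psi(z)$ minimize $\frac12\|A\xi-z\|^2+\Phi(\xi)$ over $\xi\ge0$. Let $g$ be the gradient of this objective at $\psi(z)$. By strong convexity, $\psi$ is continuous.

**Claim B.1.** *Let $|z_1|\le8$ and $|z_2|\le h$. Then $\mathbf 1^\top\psi(z)\le2$. If $z_1=2u_i$, then $\psi(z)=\mu e_i$ with $\mu\ge1/2$, and $g_{i'}\ge3h^2$ for all $i'\ne i$.*

*Proof.* Let $\tau=\mathbf 1^\top\psi$. Complementary slackness, $\psi^\top g=0$, gives $M(\tau-1)\tau\le z^\top A\psi\le9\tau$. So $\tau\le2$.

For the second part, take the candidate $\mu e_i$, with $\mu$ chosen so that the $i$th partial derivative vanishes:
$$(\mu-1)\big(\|a_i\|^2+M+1/M\big)=a_i^\top z-\tfrac32\|a_i\|^2-1/M.$$
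The right side has absolute value at most one, so $|\mu-1|\le1/M$. Put $v=z-a_i$. Subtracting the $i$th partial derivative from the one with index $i'$ shows that the latter equals
$$\tfrac12\|a_{i'}-v\|^2-\tfrac12\|a_i-v\|^2+(\mu-1)(a_{i'}-a_i)^\top a_i-\mu/M.$$
Since $v_1=u_i$, we have $\|a_{i'}-v\|\ge4h$ and $\|a_i-v\|\le3h$. The derivative is therefore at least $3.5h^2-4/M\ge3h^2$, and the candidate is optimal. ∎

**The chain.** Let $r_l=(8k)^{-(l-1)}$ for $1\le l\le L$. Take blocks $\xi_l\in\mathbb R^{k+1}_{\ge0}$ and write $A\xi_l=(\mathrm{in}_l,\mathrm{out}_l)$. Given $u\in[-2,2]$, set $\mathrm{out}_0=u$ and $\mathrm{in}_{L+1}=0$. Let $\xi(u)$ minimize
$$E_u(\xi)=\frac12\sum_{l=0}^L(\mathrm{out}_l-\mathrm{in}_{l+1})^2+\sum_{l=1}^Lr_l^2\,\Phi(\xi_l/r_l).$$
We call coordinate $0$ of block $L$ the *marked* variable.

**Claim B.2.** *We have $\|\xi(u)\|_1\le4$. Moreover, $[-2,2]$ contains $k^{L-1}$ intervals with disjoint interiors and the following property. At one endpoint, the marked variable is at least $r_L/2$. At the other, it is zero and its partial derivative is at least $3h^2r_L$.*

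*Proof.* With the other blocks fixed, the optimal block $l$ is $r_l\psi(z_l)$, where $z_l=(\mathrm{out}_{l-1},\mathrm{in}_{l+1})/r_l$. Consider the compact convex set where $\xi_l\ge0$ and $\mathbf 1^\top\xi_l\le2r_l$ for all $l$. On this set, the coordinates of $z_l$ are bounded in absolute value by $8$ and $h/2$. By Claim B.1, the map $\xi\mapsto(r_l\psi(z_l))_l$ sends the set to itself.

Brouwer's theorem gives a fixed point. It satisfies the optimality conditions in every block, so it equals $\xi(u)$. This proves the norm bound and shows that Claim B.1 applies to every block of $\xi(u)$.

Let $\zeta_l(u)=\mathrm{out}_{l-1}/r_l$, which is continuous in $u$. Call an interval an *$l$-sweep* if $\zeta_l$ takes the values $-2$ and $2$ at its endpoints, in either order. The interval $[-2,2]$ is a $1$-sweep.

Within an $l$-sweep, choose a monotone sequence of points at which $\zeta_l=2u_0,\dots,2u_k$. For $l<L$, Claim B.1 gives $(-1)^i\zeta_{l+1}=4\mu\ge2$ at the $i$th point. So an $l$-sweep contains $k$ sweeps of level $l+1$ with disjoint interiors. This yields $k^{L-1}$ sweeps of level $L$. Apply Claim B.1 at their endpoints, with $i=0$ and $i=k$. ∎

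**The Lasso instance.** Up to a term independent of $\xi$,
$$E_u(\xi)=\tfrac12\xi^\top Q\xi-(v_0+uv_1)^\top\xi,$$
where $I/M\preceq Q\preceq CI$ and $\|v_0\|,\|v_1\|\le C$, uniformly in $L$. The gradient $g(u)=Q\xi(u)-v_0-uv_1$ is nonnegative and has norm at most $C$. For a small constant $\varepsilon>0$, define
$$W=\operatorname{diag}\big(\mathbf 1+\varepsilon(v_0-4v_1)\big),\qquad X_0=\begin{pmatrix}I&W\\0&Q^{1/2}\end{pmatrix},\qquad y_0=\begin{pmatrix}\mathbf 1\\ \varepsilon Q^{-1/2}v_1\end{pmatrix}.$$
For $t\in[2,6]$ and $u=t-4$, put
$$\alpha=\big((t-1)\mathbf 1-\varepsilon W\xi(u),\ \varepsilon\xi(u)\big).$$
Direct computation gives $X_0^\top(ty_0-X_0\alpha)=(\mathbf 1,\ \mathbf 1-\varepsilon g(u))$. For small $\varepsilon$, the first block of $\alpha$ is positive and $0\le\varepsilon g(u)\le\mathbf 1$. So (1) holds with $b=\mathbf 1$, and $\alpha$ is the scaled Lasso solution.

Let $(X_*,y_*)$ be the direct sum of $J=\lfloor d/(2(k+1)L)\rfloor$ copies of this instance, and let $\alpha_*(t)$ be its solution. It has $d_0\le d$ rows and columns. There is a constant $C_0\ge1$, independent of $L$ and $d$, such that the singular values of $X_*$ lie in $[1/C_0,C_0]$ and $\|y_*\|,\|\alpha_*(t)\|\le C_0\sqrt d$.

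**Claim B.3.** *There is $c_1>0$ such that for $e^{-c_1d}\le\nu\le c_1$, one can choose $L$ with the following property. Every instance $(\tilde X,\tilde y,b)$ with $d_0$ columns and*
$$\|\tilde X^\top\tilde X-X_*^\top X_*\|\le\nu,\qquad\|\tilde X^\top\tilde y-X_*^\top y_*\|\le\nu\sqrt d,\qquad\|b-\mathbf 1\|_\infty\le\nu$$
*has at least $c_1d\,\nu^{-(1-\gamma)}$ changes with $t\in[2,6]$.*

*Proof.* Let $L$ be the largest integer with $(16k)^L\le c_2/\nu$, for a small constant $c_2$. If $c_1$ is small enough, then $L\ge1$ and $J\ge1$, so $d\le4(k+1)LJ$.

For any instance, define $\chi=\alpha+X^\top\theta-b$. By (1), $\chi_j>0$ exactly when $\alpha_j>0$. Shift the intervals of Claim B.2 by $t=u+4$. In the instance $(X_*,y_*)$, each of the $J$ marked variables has $\chi_j\ge\Delta$ at one endpoint of each interval and $\chi_j\le-\Delta$ at the other, where $\Delta=3\varepsilon h^2r_L$.

The perturbed objective $\frac12\|t\tilde y-\tilde X\alpha\|^2+\sum_jb_j|\alpha_j|$ is strongly convex with modulus at least $1/(2C_0^2)$. At $\alpha_*$ it has the subgradient
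$$(\tilde X^\top\tilde X-X_*^\top X_*)\alpha_*-t(\tilde X^\top\tilde y-X_*^\top y_*)+(\operatorname{diag}(b)-I)X_*^\top\theta_*,$$
whose norm is at most $C\nu\sqrt d$. Hence $\|\tilde\alpha-\alpha_*\|\le C\nu\sqrt d$. Since $X^\top\theta=tX^\top y-X^\top X\alpha$, we also get $\|\tilde\chi-\chi_*\|\le C\nu\sqrt d$.

At any one time, the number of coordinates where $\tilde\chi$ and $\chi_*$ differ by at least $\Delta$ is therefore at most
$$C\nu^2d/\Delta^2\le Cc_2^2L4^{-L}J\le J/4.$$
So in each interval, at least $J/2$ marked variables have $\tilde\chi_j>0$ at one endpoint and $\tilde\chi_j<0$ at the other. Each of them has a change in the interior. The total number of changes is at least
$$\frac{Jk^{L-1}}2\ge\frac{d\,(k/2)^L}{8k(k+1)}\ge\frac{d\,(16k)^{(1-\gamma)L}}{8k(k+1)}\ge c_1d\,\nu^{-(1-\gamma)}.\qquad∎$$

**Part 2 of the theorem.** Apply Claim B.3 with $\nu=2s$. Divide $X_*$ by $C_0$, which divides every $\lambda$ by $C_0$, and pad the instance with zeros. Take $\lambda_0=1/(6C_0)$.

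**Part 1 of the theorem.** Put $\sigma_1=C_0\sigma$ and $\nu=C_1/R$, for a large constant $C_1$. If $c$ is small, then $\nu$ is in the range of Claim B.3, and
$$B=(X_*^\top X_*-n\sigma_1^2I)^{1/2}$$
has singular values in $[1/(2C_0),C_0]$. Let $\bar X_1$ be $B$ padded with zeros to size $n\times p$. Let $y$ be $B^{-1}X_*^\top y_*$ padded with zeros, so $\|y\|\le C\sqrt d$. We analyze $\bar X_1+\sigma_1G$. Dividing it by $C_0$ gives the required instance.

Let $\tilde X$ and $\tilde G$ be the first $d_0$ columns of $\bar X_1+\sigma_1G$ and $G$. Let $G_0$ be the top $d_0\times d_0$ block of $\tilde G$. Then
$$\tilde X^\top\tilde X-X_*^\top X_*=\sigma_1(BG_0+G_0^\top B)+\sigma_1^2(\tilde G^\top\tilde G-nI),$$
$$\tilde X^\top y-X_*^\top y_*=\sigma_1G_0^\top B^{-1}X_*^\top y_*.$$
The singular values of $\tilde G$ lie within $\sqrt{d_0}+u$ of $\sqrt n$, except with probability $2e^{-u^2/2}$ [Davidson and Szarek, 2001]. So with probability at least $0.9$, we have $\|G_0\|\le C\sqrt d$ and $\|\tilde G^\top\tilde G-nI\|\le C\sqrt{nd}$. The two differences then have norms at most $C/R$ and $C\sqrt d/R$. These constants do not depend on $C_1$, so Claim B.3 applies to $(\tilde X,y)$ once $C_1$ is large.

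It remains to check that the other columns stay out of the model. Each has the form $\sigma_1g_j$ and is independent of the path $\tilde\theta$ of $(\tilde X,y)$. We have
$$\sup_{t\le6}|g_j^\top\tilde\theta(t)|\le\int_0^6|g_j^\top\tilde\theta'(t)|\,dt.$$
The right side has mean at most $6\|y\|$ and is $6\|y\|$-Lipschitz in $g_j$. By Gaussian concentration and a union bound, with probability at least $0.9$ all these columns satisfy
$$\sup_{t\le6}|\sigma_1g_j^\top\tilde\theta(t)|\le C\sqrt{\ln(2p)}/R<1.$$
The full path then agrees with the path of $(\tilde X,y)$ on $[2,6]$. By Lemma 2.1, its changes almost surely occur at distinct times, so it has at least $c\,dR^{1-\gamma}$ segments there. After dividing the design by $C_0$, these segments have $\lambda\ge1/(6C_0)$. This exceeds $\sigma\|y\|\le C/R$ when $c$ is small. ∎
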